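\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\past}{\operatorname{past}}
\newcommand{\cvx}{\mathrm{cvx}}
\newcommand{\nc}{\mathrm{nc}}

\title{Minimax Rates of Heterogeneous Distributed Learning on Every Oracle Graph via Common Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of distributed learning depends on which client computes each gradient and on which earlier gradients are available at that moment. For heterogeneous data, optimal rates are known only for particular patterns of computation and communication. We determine the minimax error for every pattern, described by a partial order of stochastic gradient queries labelled by clients, when the global objective is smooth and the local objectives are unrestricted. The answer is given by a combinatorial quantity that we call the committee depth. For convex objectives, our upper and lower bounds match up to a universal constant. For non-convex objectives, they match up to a factor $O(\log|V|/\log\log|V|)$, where $|V|$ is the number of queries, and up to a universal constant if the queries of at least one client are sequential. The lower bounds hold for all randomized algorithms. They rest on a common-information principle: local gradients are useful only when all clients are queried at the same point, and under noise such a point can essentially use only the answers that all of these queries have seen. As a consequence, there are graphs on which exact gradients give error $O(1/T^2)$ after $T$ stages, while any positive noise level forces a constant error in high dimension.
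\end{abstract}

\section{Introduction}

In distributed learning, clients with different data distributions cooperate to minimize the average of their losses. Two common architectures are server-based methods~\cite{mcmahan} and decentralized methods~\cite{scaman,even}.

In server-based methods, the clients report to a coordinator, either in rounds or whenever a computation finishes. In decentralized methods, information spreads by gossip or is carried by one or several tokens~\cite{hendrikx}. Actual systems mix these mechanisms. Links appear and disappear, speeds vary, and the data of one client may be read by several workers that do not communicate. The graph oracle model of~\cite{graphoracle,thesis} describes all such systems in the same way. Each gradient query is a vertex of a directed acyclic graph, and it may depend only on the answers at its ancestors.

The lower bounds known for general graphs use only the depth and the size of the graph, and they can be loose~\cite{graphoracle,thesis}. Tight results have been obtained one pattern at a time. Intermittent communication was treated in~\cite{arjevanishamir,minibatch} for heterogeneous data and in~\cite{intermittent} for homogeneous data. Synchronous gossip was treated in~\cite{scaman,kovalev,lu,kluger}, with lower bounds on worst-case networks. A lower bound for a single random walk was given in~\cite{even}. Closest to our work are the optimal time complexities for asynchronous heterogeneous clients. They cover fixed computation times~\cite{tyurin23}, fixed communication delays~\cite{tyurin24}, and arbitrary computation speeds with instantaneous communication~\cite{tyurin25}, and their lower bounds concern zero-respecting algorithms. To our knowledge, the minimax error of heterogeneous learning on a general oracle graph has remained open.

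We solve this problem under the assumption, also used in~\cite{even,tyurin23}, that only the global objective is known to be smooth. Our contributions are the following.
\begin{enumerate}
\item \textbf{Minimax error on every graph.} We define the committee depth of a labelled oracle graph. It determines the convex minimax error up to a universal constant, and the non-convex minimax error up to a sublogarithmic factor. The optimal convex method averages gradients inside groups of queries and averages models across groups.
\item \textbf{Optimality of synchronous methods.} If the queries of at least one client are totally ordered, then synchronous minibatch methods are optimal up to a universal constant in both cases, whatever the computation and communication pattern. This can fail without that condition.
\item \textbf{A lower bound from common information.} We show that learning is limited by what different queries can agree on, which can be much less than what each of them knows. In particular, the minimax error can be discontinuous at zero noise.
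\end{enumerate}

\section{Problem Formulation}

\subsection{Clients and Objective}
There are $n$ clients. Client $i$ holds a continuously differentiable function $f_i:\R^d\to\R$, and the goal is to minimize
\begin{align*}
f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{align*}
A query to client $i$ at $x$ returns $G_i(x;\xi)$ for a fresh independent sample $\xi$, where
\begin{align*}
\E\, G_i(x;\xi)&=\nabla f_i(x),\\
\E\|G_i(x;\xi)-\nabla f_i(x)\|^2&\le\sigma_i^2 .
\end{align*}
The noise levels $\sigma_1,\dots,\sigma_n$ are fixed and positive.

\subsection{Oracle Graphs}
An \emph{oracle graph} is a finite nonempty set $V$ with a strict partial order $\prec$ and a labelling $\ell:V\to[n]$. Vertex $v$ makes one query $x_v$ to client $\ell(v)$ and receives the answer $g_v$. The relation $w\prec v$ means that $g_w$ is available when $x_v$ is chosen. For sets, $S\prec S'$ means that $w\prec v$ for all $w\in S$ and $v\in S'$. A set $A$ is \emph{down-closed} if $w\prec v\in A$ implies $w\in A$.

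\subsection{Committees and Depth}
For $S\subseteq V$, let $S^i$ be the set of its vertices with label $i$. The \emph{precision} of $S$ is
\begin{align*}
p(S)\triangleq\Big(\frac1{n^2}\sum_{i=1}^n\frac{\sigma_i^2}{|S^i|}\Big)^{-1},
\end{align*}
with $p(S)=0$ if some $S^i$ is empty. If $p(S)>0$ and all vertices of $S$ query the same point $x$, then
\begin{align*}
\hat g(S)\triangleq\frac1n\sum_{i=1}^n\frac1{|S^i|}\sum_{v\in S^i}g_v
\end{align*}
estimates $\nabla f(x)$ without bias and with variance at most $1/p(S)$. This is the estimator of Malenia SGD~\cite{tyurin23}.

A \emph{plan} $\Pi$ is a partition of $V$ into sets called \emph{committees}. The vertices of a committee are meant to query one common point. We write
\begin{align*}
\past(C)&\triangleq\{w: w\prec v\text{ for all }v\in C\},\\
p_\Pi(S)&\triangleq\sum_{C\in\Pi}p(C\cap S).
\end{align*}
Fix a target precision $b>0$. Let $V_0=V$, and let $V_{k+1}$ be the union of the committees $C$ with
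\begin{align*}
p_\Pi\big(V_k\cap\past(C)\big)\ge b .
\end{align*}
The sets $V_k$ decrease with $k$, because $p$ is monotone. They are empty for $k\ge|V|$, because every vertex of $V_{k+1}$ has a predecessor in $V_k$. For $A\subseteq V$, define
\begin{align*}
\lambda(A)\triangleq\min\{k\ge0: p_\Pi(V_k\cap A)<b\}.
\end{align*}
The \emph{level} of a committee $C$ is $\lambda(\past(C))$. Thus $U_k\triangleq V_k\setminus V_{k+1}$ is the union of the committees of level $k$.

The \emph{committee depth} $D_b$ is the maximum of $\lambda(V)$ over all plans. The \emph{synchronous depth} $K_b$ is the largest $K$ for which there are sets $S_0\prec\dots\prec S_{K-1}$, each of precision at least $b$. Taking these sets as committees shows that $K_b\le D_b$.

\subsection{Aggregation Policies}\label{sec:policies}

\paragraph{Synchronous Aggregation}
Given $S_0\prec\dots\prec S_{K-1}$, all vertices of $S_k$ query $x_k$, where $x_0=0$ and $x_{k+1}=x_k-\hat g(S_k)/L$, with $L$ the smoothness constant of $f$. The output is drawn uniformly from $x_0,\dots,x_K$.

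\paragraph{Committee Aggregation}
This policy runs accelerated SGD~\cite{lan} on a plan. Let $\theta_k=2/(k+2)$ and $\gamma_k=\eta(k+1)$ for a stepsize $\eta>0$. A committee $C$ of level $k$ holds a state $(y_C,z_C)$, which is $(0,0)$ if $k=0$. Its vertices query
\begin{align*}
x_C=(1-\theta_k)y_C+\theta_kz_C .
\end{align*}
Let $C'$ have level $k+1$, and put $A=\past(C')$. Each committee $C$ of level $k$ gets the weight $w_C=p(C\cap A)/p_\Pi(U_k\cap A)$. Summing over the positive weights, we set
\begin{align*}
z_{C'}&=\sum_C w_C\big(z_C-\gamma_k\,\hat g(C\cap A)\big),\\
y_{C'}&=(1-\theta_k)\sum_C w_C\,y_C+\theta_kz_{C'} .
\end{align*}
The output is the vector $y$ obtained by the same rule with $A=V$ and $k+1=\lambda(V)$. It is $0$ if $\lambda(V)=0$.

\section{Minimax Error on an Arbitrary Oracle Graph}

We compare these policies with all algorithms that respect the graph, in the sense of~\cite{graphoracle}.

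\begin{definition}[Graph oracle algorithm]\label{def:alg}
An algorithm knows the graph and the problem parameters, and draws a shared random seed $\omega$. Then:
\begin{compactenum}[(i)]
\item each query $x_v\in\R^d$ is a measurable function of $\omega$ and $(g_w)_{w\prec v}$;
\item the output $\hat x$ is a measurable function of $\omega$ and $(g_w)_{w\in V}$.
\end{compactenum}
\end{definition}

\begin{assumption}\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz.
\end{assumption}

Let $\cE_\cvx$ be the minimax value of $\E f(\hat x)-\min f$ over the instances in which $f$ is convex and has a minimizer of norm at most $B$. Let $\cE_\nc$ be the minimax value of $\E\|\nabla f(\hat x)\|^2$ over the instances with $f(0)-\inf f\le\Delta$. In both cases we take the supremum over the dimension $d$. We denote
\begin{align}
\cR_\cvx&\triangleq\inf_{b>0}\Big\{\frac{LB^2}{(D_b+1)^2}+\frac{B}{\sqrt{b(D_b+1)}}\Big\},\label{eq:Rc}\\
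\cR_\nc&\triangleq\inf_{b>0}\Big\{\frac{L\Delta}{D_b+1}+\frac1b\Big\}.\label{eq:Rn}
\end{align}
Let $h$ be the smallest positive integer with $h^h\ge|V|$, so that $h=O(\log|V|/\log\log|V|)$.

\begin{theorem}[Minimax error]\label{thm:main}
Consider the algorithms of Definition~\ref{def:alg} on any oracle graph, and let Assumption~\ref{as:smooth} hold. For all $n\ge1$ and all $L,B,\Delta,\sigma_1,\dots,\sigma_n>0$, we have the following bounds.
\begin{enumerate}
\item Convex $f$:
\begin{align*}
\tfrac1{7500}\,\cR_\cvx\le\cE_\cvx\le8\,\cR_\cvx .
\end{align*}
The upper bound is attained by committee aggregation.
\item Non-convex $f$: for a universal constant $c>0$,
\begin{align*}
c\,\cR_\nc\le\cE_\nc\le2h\,\cR_\nc .
\end{align*}
The upper bound is attained by synchronous aggregation.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The hard instances are high-dimensional. Their local functions are non-convex and much less smooth than $f$. If every $f_i$ is required to be $L$-smooth, our upper bounds remain valid, but we do not claim the lower bounds. We also do not address the cost of computing an optimal plan.
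\end{remark}

We make three observations about Theorem~\ref{thm:main}.
\begin{compactenum}[(i)]
\item The graph and the noise levels enter the convex rate only through the function $b\mapsto D_b$. The constants do not depend on the number of clients or queries.
\item A committee advances according to its common past. Answers seen by only some of its vertices do not count. This reflects the fact, going back to G\'acs and K\"orner~\cite{gacs}, that correlated observations do not yield long identical strings.
\item An algorithm may choose its committees at random or in response to the answers. By the lower bound, this gains at most a constant factor in the convex case.
\end{compactenum}

\subsection{Persistent Clients}
We call a client \emph{persistent} if its vertices are totally ordered by $\prec$. This holds when the client is a single machine that computes gradients one after another and remembers what it has seen. One such client is enough to remove the factor $h$.

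\begin{corollary}\label{cor:persistent}
If some client is persistent, then $K_b\le D_b\le2K_b+1$ for all $b>0$. Up to universal constants, $\cE_\cvx$ and $\cE_\nc$ then equal \eqref{eq:Rc} and \eqref{eq:Rn} with $K_b$ in place of $D_b$. These rates are attained by synchronous minibatch SGD, with acceleration in the convex case.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:persistent}.
\end{proof}

\section{Examples}
We now evaluate the two depths on four families of graphs. Throughout this section, $\sigma_i=\sigma$ for all $i$.

\subsection{Asynchronous Clients}
Suppose that every query occupies a time interval, that each client works sequentially, and that $w\prec v$ when $w$ ends no later than $v$ starts. Then $K_b$ is found greedily. Starting from $t_0=0$, let $t_{k+1}$ be the first time at which the queries contained in $[t_k,t_{k+1}]$ have precision at least $b$. This is the waiting rule of~\cite{tyurin23,tyurin25}. By Corollary~\ref{cor:persistent}, it is optimal up to a constant among all randomized algorithms on this graph. Synchronous methods remain optimal if arbitrary time-varying delays and link failures are added, since the clients stay persistent.

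\subsection{Effect of Data Replication}
Let $M$ workers run for $R$ rounds. In each round, every worker makes $K$ sequential queries, and then all workers communicate. Each client is queried $MK/n$ times per round. A worker may hold the data of many clients, but no worker holds the data of all of them.

Let $A_k$ consist of the first $k$ rounds. We show by induction that $\lambda(A_k)\le k$ for every plan. If $p(C\cap A_k)>0$, then $C\cap A_k$ contains vertices of two workers. Hence $\past(C)\subseteq A_{k-1}$, and $C$ has level at most $k-1$. It follows that $p_\Pi(V_k\cap A_k)=0$, as required.

Thus $D_b\le R$, with equality for $b=MK/\sigma^2$. Lemma~\ref{lem:basic} in the appendix also gives $bD_b\le p(V)=MKR/\sigma^2$. Therefore
\begin{align*}
\cE_\cvx=\Theta\Big(\min\Big\{LB^2,\ \frac{LB^2}{R^2}+\frac{\sigma B}{\sqrt{MKR}}\Big\}\Big).
\end{align*}
This is the rate known for one client per worker~\cite{minibatch}. Under Assumption~\ref{as:smooth} it does not improve even if every worker holds $n-1$ of the $n$ datasets.

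\subsection{Comparison of Aggregation Policies}
Take a rooted tree of height $T\ge n$ in which every internal node has $T+1$ children and information flows toward the root. Each node holds $n$ incomparable queries, one per client. Let $b=(T+1)n/\sigma^2$. Using the nodes as committees gives $D_b\ge T$.

The vertices above any given vertex have precision at most $Tn/\sigma^2$, so $K_b=1$. More generally, $b'(K_{b'}-1)\le Tn/\sigma^2$ for every $b'$. For $\sigma=LB\sqrt n$, Theorem~\ref{thm:main} gives $\cE_\cvx=O(LB^2/T)$, whereas \eqref{eq:Rc} with the synchronous depth is $\Omega(LB^2/\sqrt T)$. The synchronous depth therefore cannot replace the committee depth in general.

\subsection{Effect of the Noise Level}
Take an $n$-ary tree of height $T\le n$, again directed toward the root. The root is the output, every other node is one query, and the children of each internal node carry all $n$ labels.

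With exact gradients, all nodes of one layer compute the same iterate without communicating with each other. The tree then performs $T$ steps of accelerated gradient descent and reaches error $2LB^2/T^2$.

Now let $\sigma>0$. A committee with a nonempty common past lies above a single vertex. It has at most $T-1<n$ vertices, so its precision is zero. Hence $D_b\le1$ for every $b$, and $\cE_\cvx=\Theta(LB^2)$ however small $\sigma$ is. The dimension needed for this effect grows as $\sigma$ decreases.

\section{Conclusion}
We characterized the minimax error of heterogeneous stochastic optimization on arbitrary oracle graphs. There are two main findings. First, the committee depth gives the convex rate up to a universal constant and the non-convex rate up to a sublogarithmic factor. Second, synchronous methods are optimal in both cases as soon as one client is persistent. It remains open to determine the non-convex rate up to a constant on graphs without a persistent client, to treat strongly convex objectives, and to find the rate on general graphs when the local functions obey a prescribed smoothness bound.

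\begin{thebibliography}{99}
\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.
\bibitem{even} M.~Even, ``Stochastic gradient descent under Markovian sampling schemes,'' in \emph{ICML}, 2023.
\bibitem{hendrikx} H.~Hendrikx, ``A principled framework for the design and analysis of token algorithms,'' in \emph{AISTATS}, 2023.
\bibitem{graphoracle} B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro, ``Graph oracle models, lower bounds, and gaps for parallel stochastic optimization,'' in \emph{NeurIPS}, 2018.
\bibitem{thesis} B.~Woodworth, ``The minimax complexity of distributed optimization,'' Ph.D. thesis, arXiv:2109.00534, 2021.
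\bibitem{arjevanishamir} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{minibatch} B.~Woodworth, K.~K. Patel, and N.~Srebro, ``Minibatch vs local SGD for heterogeneous distributed learning,'' in \emph{NeurIPS}, 2020.
\bibitem{intermittent} B.~Woodworth, B.~Bullins, O.~Shamir, and N.~Srebro, ``The min-max complexity of distributed stochastic convex optimization with intermittent communication,'' in \emph{COLT}, 2021.
\bibitem{kovalev} D.~Kovalev, E.~Gasanov, A.~Gasnikov, and P.~Richt\'arik, ``Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks,'' in \emph{NeurIPS}, 2021.
\bibitem{lu} Y.~Lu and C.~De~Sa, ``Optimal complexity in decentralized training,'' in \emph{ICML}, 2021.
\bibitem{kluger} N.~Kluger, A.~Attia, and T.~Koren, ``Near-optimal decentralized stochastic convex optimization over networks,'' arXiv:2606.04757, 2026.
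\bibitem{tyurin23} A.~Tyurin and P.~Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' in \emph{NeurIPS}, 2023.
\bibitem{tyurin24} A.~Tyurin and P.~Richt\'arik, ``On the optimal time complexities in decentralized stochastic asynchronous optimization,'' in \emph{NeurIPS}, 2024.
\bibitem{tyurin25} A.~Tyurin, ``Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics,'' in \emph{ICLR}, 2025.
\bibitem{lan} G.~Lan, ``An optimal method for stochastic composite optimization,'' \emph{Math. Program.}, vol.~133, 2012.
\bibitem{gacs} P.~G\'acs and J.~K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol.~2, 1973.
\bibitem{bogdanov} A.~Bogdanov and E.~Mossel, ``On extracting common random bits from correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
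\bibitem{liu} J.~Liu, T.~A. Courtade, P.~Cuff, and S.~Verd\'u, ``Smoothing Brascamp--Lieb inequalities and strong converses for common randomness generation,'' in \emph{ISIT}, 2016.
\bibitem{bcct} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, ``The Brascamp--Lieb inequalities: finiteness, structure and extremals,'' \emph{Geom. Funct. Anal.}, vol.~17, 2008.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol.~199, 2023.
\bibitem{nesterov} Y.~Nesterov, \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{bubeck} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford, ``Complexity of highly parallel non-smooth convex optimization,'' in \emph{NeurIPS}, 2019.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, 2020.
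\end{thebibliography}

\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first prove the upper bounds. We then show that an algorithm uncovers at most $D_b$ hidden directions of a suitable function, and we apply this to a convex and a non-convex family.

\subsection{Levels and Precision}

\begin{lemma}\label{lem:basic}
Fix a plan $\Pi$, a target $b$, and a down-closed set $A$.
\begin{compactenum}[(a)]
\item If a committee $C$ meets $A$, then $\past(C)\subseteq A$, and the level of $C$ is at most $\lambda(A)$.
\item If $k<\lambda(A)$, then $p_\Pi(U_k\cap A)\ge b$.
\item For disjoint sets, $p(S\cup S')\ge p(S)+p(S')$. In particular, $p_\Pi(S)\le p(S)$.
\end{compactenum}
\end{lemma}
\begin{proof}
Part (a) holds because $A$ is down-closed and $\lambda$ is monotone.

Part (b) is immediate if $A\cap V_{k+1}=\emptyset$. Otherwise, let $C$ be the committee of a minimal vertex of $A\cap V_{k+1}$. Then $\past(C)$ is contained in $A$, is disjoint from $V_{k+1}$, and satisfies $p_\Pi(V_k\cap\past(C))\ge b$.

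For (c), we may assume that both precisions are positive. The number $1/p(S)$ is the minimum of $\sum_{v\in S}\sigma_{\ell(v)}^2w_v^2$ over the weights whose sum on each $S^i$ is $1/n$. Mix the optimal weights for $S$ and $S'$ in proportion to $p(S)$ and $p(S')$. The result is feasible for $S\cup S'$ and has value $1/(p(S)+p(S'))$.
\end{proof}

\subsection{Convergence of the Two Policies}\label{app:upper}
Consider committee aggregation on a plan with $\lambda(V)=D_b=:D$. If $D=0$, the error is at most $LB^2/2$, so assume $D\ge1$. By Lemma~\ref{lem:basic}(a),(b) and induction, the state of a committee $C$ of level $k$ is well defined and depends only on answers in $\past(C)$ of level less than $k$. The policy is therefore an algorithm in the sense of Definition~\ref{def:alg}.

Let $\eta\le1/(2L)$ and $\Gamma_k=\eta k(k+1)/2$. Then $\Gamma_{k+1}=\Gamma_k+\gamma_k$, $\theta_k=\gamma_k/\Gamma_{k+1}$, and $\theta_k\gamma_k\le1/L$. For a minimizer $x^\star$ of norm at most $B$, define the convex function
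\begin{align*}
\Phi_k(y,z)=\Gamma_k\big(f(y)-f(x^\star)\big)+\tfrac12\|z-x^\star\|^2 .
\end{align*}
For a state $(y,z)$ of level $k$ with query $x$, the exact update is $z^+=z-\gamma_k\nabla f(x)$ and $y^+=x-\theta_k\gamma_k\nabla f(x)$. Smoothness and convexity give
\begin{align*}
\Gamma_{k+1}f(y^+)&\le\Gamma_{k+1}f(x)-\tfrac12\gamma_k^2\|\nabla f(x)\|^2\\
&\le\Gamma_kf(y)+\gamma_kf(x^\star)+\gamma_k\langle\nabla f(x),z-x^\star\rangle-\tfrac12\gamma_k^2\|\nabla f(x)\|^2 ,
\end{align*}
which says that $\Phi_{k+1}(y^+,z^+)\le\Phi_k(y,z)$.

A state of level $k+1$ equals $\sum_Cw_C(y_C^+,z_C^+)-(\theta_k\gamma_ke,\gamma_ke)$, where $e=\sum_Cw_C(\hat g(C\cap A)-\nabla f(x_C))$. Condition on the answers of level less than $k$. Then $e$ has mean zero, and by Lemma~\ref{lem:basic}(b),
\begin{align*}
\E\|e\|^2\le\sum_C\frac{w_C^2}{p(C\cap A)}=\frac1{p_\Pi(U_k\cap A)}\le\frac1b .
\end{align*}
By smoothness, the noise raises the expectation of $\Phi_{k+1}$ by at most $(L\Gamma_{k+1}\theta_k^2+1)\gamma_k^2/(2b)\le\gamma_k^2/b$. The weights are deterministic and $\Phi_{k+1}$ is convex. By induction, every state of level $k$ satisfies $\E\Phi_k\le B^2/2+\eta^2k^3/b$. With $\eta=\min\{1/(2L),B\sqrt{b/D^3}\}$, we obtain
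\begin{align}\label{eq:ubc}
\E f(\hat x)-f(x^\star)\le\frac{B^2}{\eta D^2}+\frac{2\eta D}{b}\le\frac{2LB^2}{D^2}+\frac{3B}{\sqrt{bD}} .
\end{align}
Since $D\ge(D+1)/2$, this proves $\cE_\cvx\le8\cR_\cvx$.

For synchronous aggregation with $K=K_b$, smoothness gives $\E\|\nabla f(x_k)\|^2\le2L\,\E[f(x_k)-f(x_{k+1})]+1/b$ for $k<K$. It also gives $\|\nabla f(x_K)\|^2\le2L(f(x_K)-\inf f)$. Averaging these inequalities yields
\begin{align}\label{eq:ubn}
\E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}{K_b+1}+\frac1b .
\end{align}

\subsection{Comparing the Two Depths}\label{app:compare}
Together with \eqref{eq:ubn}, the next lemma proves $\cE_\nc\le2h\cR_\nc$.

\begin{lemma}\label{lem:compare}
For every $b>0$, we have $K_b\ge\lfloor D_b/h\rfloor$, and hence $D_b+1\le h(K_b+1)$.
\end{lemma}
\begin{proof}
Fix an optimal plan. We prove the following claim. If $A$ is down-closed and $\lambda(A)\ge m\ge h$, then there are a set $S\subseteq A$ and a down-closed set $A'$ with
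\begin{align}\label{eq:peel}
p(S)\ge b,\qquad A'\prec S,\qquad\lambda(A')\ge m-h .
\end{align}
Applying the claim repeatedly, starting from $A=V$, gives the lemma.

Let $A_0=A$. For $j=1,\dots,h$, draw a committee $C_j$ of level $m-j$ with probability proportional to $p(C_j\cap A_{j-1})$, and put $A_j=\past(C_j)$. By Lemma~\ref{lem:basic}, the normalizing constant is at least $b$, and $A_j\subseteq A_{j-1}$. Some committee $C^\ast$ satisfies $\Pr(C_h=C^\ast)\ge1/|V|$. Let $A'=\past(C^\ast)$ and $S=\{v\in A:A'\prec\{v\}\}$, so that $\lambda(A')=m-h$.

On every path that ends at $C^\ast$, we have $A'\subseteq\past(C_j)$, and hence $C_j\cap A_{j-1}\subseteq C_j\cap S$. Summing over these paths, and then using the AM--GM inequality and Lemma~\ref{lem:basic}(c), we get
\begin{align*}
h^{-h}\le\frac1{|V|}\le\prod_{j=1}^h\frac{p_\Pi(U_{m-j}\cap S)}{b}\le\Big(\frac{p(S)}{hb}\Big)^h .
\end{align*}
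Thus $p(S)\ge b$.
\end{proof}

\subsection{Agreement Requires Common Information}
The next lemma is a multi-party Gaussian version of the limits on common randomness in~\cite{gacs,bogdanov}. Brascamp--Lieb inequalities were used for converses of this kind in~\cite{liu}.

We use the following form. Let $Z$ be a standard Gaussian vector, let $P_t$ be orthogonal projections, and let $c_t>0$ satisfy $\sum_tc_tP_t\preceq I$. Then all nonnegative measurable functions $\varphi_t$ satisfy
\begin{align}\label{eq:BL}
\E\prod_t\varphi_t(P_tZ)^{c_t}\le\prod_t\big(\E\,\varphi_t(P_tZ)\big)^{c_t}.
\end{align}
When $\sum_tc_tP_t=I$, this is the geometric Brascamp--Lieb inequality of Ball and Barthe (see~\cite{bcct}), applied to $\varphi_t$ times the Gaussian density. The general case follows by adding the rank-one projections in the spectral decomposition of $I-\sum_tc_tP_t$, each with the function $1$.

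\begin{lemma}\label{lem:agree}
Let $Y$ be a Gaussian vector whose covariance $\Sigma$ satisfies $\mu I\preceq\Sigma\preceq\kappa\mu I$ for some $\mu>0$. Let $I_1,\dots,I_s$ be sets of coordinates with intersection $I_0$. For each $t$, let $X_t$ be a function of $Y_{I_t}$ with values in a countable set. For every $K\ge1$, there is a list $\mathcal L$ of at most $K$ values, determined by $Y_{I_0}$, such that
\begin{align*}
\Pr(X_1=\dots=X_s\notin\mathcal L)\le K^{-1/(\kappa s)} .
\end{align*}
\end{lemma}
\begin{proof}
Condition on $Y_{I_0}$. The conditional covariance of the other coordinates obeys the same bounds, because its inverse is a principal submatrix of $\Sigma^{-1}$. We may therefore assume that $I_0=\emptyset$.

Write $Y=\E Y+\Sigma^{1/2}Z$, and let $P_t$ be the orthogonal projection onto $\Sigma^{1/2}\R^{I_t}$. Then $X_t$ is a function of $P_tZ$. Every coordinate is missing from some $I_t$, so each vector $y=\Sigma^{1/2}a$ satisfies
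\begin{align*}
\sum_t\|y-P_ty\|^2\ge\mu\sum_t\sum_{w\notin I_t}a_w^2\ge\mu\|a\|^2\ge\|y\|^2/\kappa .
\end{align*}
With $\epsilon=1/(\kappa s)$, this gives $\sum_tP_t\preceq s(1-\epsilon)I$. Hence \eqref{eq:BL} applies with $c_t=(1+\epsilon)/s$.

Let $q(x)=\frac1s\sum_t\Pr(X_t=x)$, which is a probability distribution. By \eqref{eq:BL} for indicator functions and the AM--GM inequality, $\Pr(X_1=\dots=X_s=x)\le q(x)^{1+\epsilon}$. Take $\mathcal L=\{x:q(x)\ge1/K\}$ and sum over $x\notin\mathcal L$.
\end{proof}

\subsection{Bound on the Number of Uncovered Directions}
Split $x\in\R^{Nr}$ into blocks $x_{[1]},\dots,x_{[N]}\in\R^r$, and let $u=(u_1,\dots,u_N)$ be unit vectors in $\R^r$. Fix $0<\rho_0\le\rho<1$. Block $j$ is \emph{aligned} if $|\langle u_j,x_{[j]}\rangle|>\rho\|x_{[j]}\|$, and \emph{touched} if $|\langle u_j,x_{[j]}\rangle|>\rho_0\|x_{[j]}\|$. By convention, block $0$ is aligned and block $N+1$ is not touched. The \emph{frontier} of $x$ is
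\begin{align*}
J(x)=\max\{j\in[N+1]:\text{block }j-1\text{ is aligned or block }j\text{ is touched}\}.
\end{align*}
If $J(x)\le N$, then block $J(x)$ is not aligned. We write $\psi(y)=y/(1+\|y\|)$.

\begin{definition}
A \emph{relay family} with parameters $(N,\rho,\Lambda)$ consists of $L$-smooth functions $f_u:\R^{Nr}\to\R$, one for each $r$ and $u$, such that
\begin{align*}
\nabla_{[j]}f_u(x)=\alpha_j(x)\,\psi(x_{[j]})+\beta_j(x)\,u_j .
\end{align*}
The scalars $\alpha_j,\beta_j$ are measurable in $(u,x)$ and bounded uniformly in $(r,u,x)$. Moreover, for some $\rho_0$ independent of $r$, we have $\beta_j(x)=0$ if $j>J(x)$, and $|\beta_j(x)|\le\Lambda$ if $j=J(x)$.
\end{definition}

\begin{lemma}\label{lem:main}
Consider a relay family and a target $b$ with $b\Lambda^2\le\rho^2/768$ and $D_b<N$. For all large $r$, there is a random instance, whose global objective belongs to the family, with the following property. For every algorithm, with probability at least $1/2$, block $N$ of the output is not aligned.
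\end{lemma}

\begin{proof}
All asymptotic notation refers to $r\to\infty$ and is uniform over algorithms.

\emph{Step 1: the instance.}
Draw independent vectors $\tilde u_j\sim\cN(0,I_r/r)$ and set $u_j=\tilde u_j/\|\tilde u_j\|$. The event $\mathcal G$ that $\frac12\le\|\tilde u_j\|\le2$ for all $j$ has probability $1-o(1)$.

Partition $\R^{Nr}$ by a grid of cubes of diameter $1/r$, with a uniformly random shift. Let $\bar x$ be the center of the cube containing $x$. We hide the gradient by additive secret sharing, separately in each cube. For each cube $Q$, draw independent $e_{Q,1},\dots,e_{Q,n}\sim\cN(0,I_{Nr}/r)$ and define the masks
\begin{align*}
\zeta_{Q,i}=\nu\Big(e_{Q,i}-\frac1n\sum_{i'=1}^ne_{Q,i'}\Big),\qquad\nu^2=\frac{n^2|V|}{b}.
\end{align*}
Let $\chi$ be a smooth function that is supported inside the cube centered at $0$ and equals $1$ outside a thin rim of that cube. For $x\in Q$, set
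\begin{align*}
f_i(x)=f_u(x)+\chi(x-\bar x)\,\langle\zeta_{Q,i},x-\bar x\rangle .
\end{align*}
These functions are continuously differentiable, and their average is $f_u$.

As in~\cite{arjevani}, we concentrate the noise at the frontier. The oracle of client $i$ adds $s_{i,j}(J(\bar x))\,\xi_j$ to block $j$ of $\nabla f_i(x)$, where the $\xi_j\sim\cN(0,I_r/r)$ are independent and
\begin{align*}
s_{i,j}(J)^2=\frac{\sigma_i^2}{2N}+\frac{\sigma_i^2}{2}\,\mathbf 1\{j=J\}.
\end{align*}
The total variance is at most $\sigma_i^2$.

\emph{Step 2: removing the rims.}
Modify the oracle by replacing $\nabla f_i(x)$ with $\nabla f_u(x)+\zeta_{Q,i}$. The two runs coincide unless a query of the modified run falls in a rim.

In the modified run we may sample the masks lazily. Process $V$ in a fixed linear extension of $\prec$, attach independent masks to every vertex, and give each cube the masks of its first visitor. Now fix all randomness except the shift. The run depends on the shift only through the partition of $V$ by visited cube and the numbers $J(\bar x_v)$. All queries therefore lie in a set of at most $|V|\,(|V|(N+1))^{|V|}$ points that does not depend on the shift. A fixed point lies in a rim with probability equal to the relative volume of the rim. We choose this volume to be at most $1/r$. The modification then changes probabilities by $o(1)$.

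\emph{Step 3: rounding the coefficients.}
On $\mathcal G$, further replace $\nabla_{[j]}f_u(x)$ with $\tilde\alpha_j\psi(\bar x_{[j]})+\tilde\beta_j\tilde u_j$. Here $\tilde\alpha_j$ and $\tilde\beta_j$ are $\alpha_j(\bar x)$ and $\beta_j(\bar x)/\|\tilde u_j\|$, rounded toward zero to multiples of $1/r$. For a given query, the mean of the answer moves by at most $(L+3\sqrt N)/r$. Its covariance is unchanged and is at least $\min_i\sigma_i^2/(2Nr)$ times the identity. Given the instance and the seed, the Kullback--Leibler divergence is thus $O(1/r)$ per query. By the chain rule and Pinsker's inequality, probabilities again change by $o(1)$.

From now on we study this last run, with lazily sampled masks. We fix the seed and the shift.

\emph{Step 4: types.}
Let $\Pi$ be the partition of $V$ by visited cube, viewed as a plan. The vertices of a committee $C\in\Pi$ share the frontier $J_C$ of their cube center and the coefficients $\tilde\alpha_{C,j},\tilde\beta_{C,j}$. The \emph{type} of the run consists of $\Pi$ and these numbers. Only $O(r^{2N|V|})$ types can occur on $\mathcal G$. Each of them satisfies $\tilde\beta_{C,j}=0$ for $j>J_C$ and $|\tilde\beta_{C,j}|\le2\Lambda$ for $j=J_C$.

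It suffices to show that, for each such type $\tau$,
\begin{align}\label{eq:goal}
\Pr\big(\mathcal G,\ \text{the run has type }\tau,\ J(\hat x)=N+1\big)\le e^{-\Omega(r)},
\end{align}
uniformly in $\tau$. Fix $\tau$. For $v\in C$, define
\begin{align*}
Y_{v,j}=\tilde\beta_{C,j}\,\tilde u_j+(\zeta_{C,\ell(v)})_{[j]}+s_{\ell(v),j}(J_C)\,\xi_{v,j},
\end{align*}
where $\zeta_C$ denotes the masks attached to the first vertex of $C$. The \emph{$\tau$-run} answers the query $x_v$ with the blocks $\tilde\alpha_{C,j}\psi((\bar x_v)_{[j]})+Y_{v,j}$, whether or not the queries are consistent with $\tau$. If the actual run has type $\tau$, it coincides with the $\tau$-run.

We do not condition on the type or on $\mathcal G$. Hence $(\tilde u,Y)$ is jointly Gaussian, with independent blocks and independent coordinates within each block. In the $\tau$-run, $x_v$ is a function of $(Y_w)_{w\prec v}$, by transitivity, and $\hat x$ is a function of $Y$. The covariance of $Y$ is at least $\min_i\sigma_i^2/(2Nr)$ times the identity. It has norm $O(1/r)$, because $Y$ splits into independent groups of $|V|$ variables of variance $O(1/r)$. Its condition number is therefore at most some $\kappa$ that does not depend on $r$ or $\tau$.

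\emph{Step 5: what a down-closed set reveals.}
Call a committee of $\tau$ \emph{early} if $J_C$ exceeds its level by at least $2$. Let $A$ be a down-closed set that meets no early committee, and let $k=\lambda(A)$. Note that $k\le D_b<N$. We claim that every point $y$ determined by $Y_A$ satisfies
\begin{align}\label{eq:claim}
\Pr\big(\mathcal G,\ J(y)\ge k+2\big)\le3Ne^{-\rho_0^2r/32}.
\end{align}
If $J(y)\ge k+2$, then block $k+1$ is aligned or some block $j\ge k+2$ is touched. By Lemma~\ref{lem:basic}(a), every committee $C$ meeting $A$ has level at most $k$, and so $J_C\le k+1$. For $j\ge k+2$, the vector $\tilde u_j$ is therefore independent of $Y_A$. The probability that $\mathcal G$ holds and block $j$ is touched is at most $2e^{-\rho_0^2r/8}$.

Now consider block $k+1$. Suppose that $C$ meets $A$ and that $\beta:=\tilde\beta_{C,k+1}\ne0$. Then $J_C=k+1$ and $C$ has level $k$. Thus $|\beta|\le2\Lambda$, and $s_i:=s_{i,k+1}(J_C)$ satisfies $s_i^2\ge\sigma_i^2/2$. For $S=C\cap A$, choose $q_i\ge0$ with
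\begin{align*}
\sum_iq_i=n,\qquad\sum_i\frac{|S^i|\,q_i^2}{\sigma_i^2}=p(S).
\end{align*}
If all labels occur in $S$, take $q_i$ proportional to $\sigma_i^2/|S^i|$. Otherwise, put all the weight on a missing label.

Fix one coordinate of the block and multiply all variables by $\sqrt r$. Let $t$, $e_i$ and $\xi_v$ be the resulting standard normal coordinates of $\tilde u_{k+1}$, of the mask variables of $C$, and of the noise. Since $\sum_i(1-q_i)=0$, the observation at $v\in S^i$ equals
\begin{align*}
\nu\Big(e_i'-\frac1n\sum_{i'}e'_{i'}\Big)+s_i\xi_v',\qquad\text{where}\quad e_i'=e_i+\frac{\beta(1-q_i)}{\nu}\,t,\quad\xi_v'=\xi_v+\frac{\beta q_i}{s_i}\,t .
\end{align*}
We do this for every such committee. This coordinate of $Y_A$ is then a function of $ta+Z$, where $Z$ is a standard Gaussian vector independent of $t$, and $a$ is deterministic with
\begin{align*}
\|a\|^2\le4\Lambda^2\Big(\frac{|V|n^2}{\nu^2}+2p_\Pi(V_k\cap A)\Big)\le12b\Lambda^2\le\frac{\rho^2}{64}.
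\end{align*}
Here we used $\sum_i(1-q_i)^2\le n^2$ and $p_\Pi(V_k\cap A)<b$. It follows that $\operatorname{Var}\E[t\mid Y_A]\le\|a\|^2/(1+\|a\|^2)\le\rho^2/64$.

Write $\tilde u_{k+1}=m+m'$ with $m=\E[\tilde u_{k+1}\mid Y_A]$. The coordinates of $m$ are independent centered Gaussians of variance at most $\rho^2/(64r)$, so $\Pr(\|m\|>\rho/4)\le e^{-r/2}$. The vector $m'$ is independent of $Y_A$ and has covariance at most $I_r/r$. Its component along $y_{[k+1]}$ therefore exceeds $\rho/4$ in absolute value with probability at most $2e^{-\rho^2r/32}$. On $\mathcal G$, alignment requires a component of $\tilde u_{k+1}$ larger than $\rho/2$ in absolute value. This proves \eqref{eq:claim}.

\emph{Step 6: excluding early committees.}
If $\tau$ has no early committee, apply \eqref{eq:claim} with $A=V$ and $y=\hat x$. Since $\lambda(V)+2\le N+1$, this gives \eqref{eq:goal}.

Otherwise, take a minimal vertex in the union of the early committees, and let $C$ be its committee. Then $A=\past(C)$ meets no early committee. Let $k=\lambda(A)$ be the level of $C$. If the run has type $\tau$, then in the $\tau$-run the centers $\bar x_v$, $v\in C$, are all equal, and their common value has frontier at least $k+2$.

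Apply Lemma~\ref{lem:agree} to these centers with $K=e^{\rho_0^2r/64}$. The coordinates of $Y$ seen by all $v\in C$ are exactly those of $Y_A$, so the list is determined by $Y_A$. Applying \eqref{eq:claim} to each entry of the list, we bound the probability in \eqref{eq:goal} by
\begin{align*}
K^{-1/(\kappa|V|)}+3NKe^{-\rho_0^2r/32}=e^{-\Omega(r)} .
\end{align*}
Summing over the types shows that $\Pr(J(\hat x)=N+1)=o(1)$. This is the event that block $N$ of the output is aligned.
\end{proof}

\subsection{The Convex Lower Bound}
We use a chain in the style of~\cite{nesterov}, with links of bounded slope as in~\cite{intermittent}. Each link is covered by a variant of the wall function of~\cite{bubeck}, which keeps it inactive until the preceding block is aligned.

Let $\rho=1/2$ and $\rho_0=1/(64N)$. Let $\phi(s)=\max_{\theta\in[0,1]}(\theta s-\theta^2/2)$. The function $H(y)=\phi(\|y\|)$ is convex and $1$-smooth, with $\nabla H(y)=y/\max\{1,\|y\|\}$ and $H(y)\ge\|y\|-\frac12$. For $j\in[N]$, define
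\begin{align*}
a_j=\langle u_j,x_{[j]}\rangle,\qquad W_j=\min_{0\le t\le4N}\big\{H(x_{[j]}-tu_j)+\rho_0t\big\}.
\end{align*}
Put $a_0=4N$, $W_0=0$ and $E_j=W_{j-1}+W_j$, and let
\begin{align}\label{eq:F}
F(x)=\sum_{j=1}^N\big[E_j+\phi(a_{j-1}-a_j-1-E_j)\big]
=\sum_{j=1}^N\max_{\theta\in[0,1]}\Big[\theta(a_{j-1}-a_j-1)+(1-\theta)E_j-\frac{\theta^2}2\Big].
\end{align}

\emph{Convexity and smoothness.}
Each $W_j$ is the infimal convolution of $H$ with a convex function. It is therefore convex and $1$-smooth, and $\nabla W_j=\nabla H(x_{[j]}-t_ju_j)$, where $t_j$ is the smallest minimizer. By the second form in \eqref{eq:F}, $F$ is convex.

Let $\vartheta_j=\phi'(a_{j-1}-a_j-1-E_j)\in[0,1]$. The $j$th term has gradient $\vartheta_j\nabla(a_{j-1}-a_j)+(1-\vartheta_j)\nabla E_j$. The argument of $\phi$ has a gradient of squared norm at most $8$, and $\phi'$ and $\nabla E_j$ are $1$-Lipschitz. Each term is thus $9$-smooth. Terms of equal parity involve disjoint blocks, so $F$ is $18$-smooth.

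\emph{The relay property.}
We always have $W_j\ge-a_j-\frac12$. If block $j$ is not aligned, the component of $x_{[j]}$ orthogonal to $u_j$ has norm at least $|a_j|$, so
\begin{align}\label{eq:wall}
W_j\ge a_j-\tfrac12 .
\end{align}
Hence $\vartheta_j=0$ whenever block $j-1$ is not aligned. For $j<N$,
\begin{align*}
\nabla_{[j]}F=(\vartheta_{j+1}-\vartheta_j)\,u_j+(2-\vartheta_j-\vartheta_{j+1})\,\frac{x_{[j]}-t_ju_j}{\max\{1,\|x_{[j]}-t_ju_j\|\}} .
\end{align*}
For $j=N$, the two prefactors are $-\vartheta_N$ and $1-\vartheta_N$. Since $t_j\le4N$, the coefficients of $\psi(x_{[j]})$ and $u_j$ are bounded in terms of $N$ alone.

If $j>J(x)$, then blocks $j-1$ and $j$ are not aligned, so the first prefactor vanishes. Block $j$ is not touched, so $\langle\nabla H(x_{[j]}),u_j\rangle\le\rho_0$, which gives $t_j=0$. Thus $\beta_j=0$. If $j=J(x)$, then block $j$ is not aligned, and
\begin{align*}
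\|x_{[j]}-t_ju_j\|^2\ge\|x_{[j]}\|^2-t_j\|x_{[j]}\|+t_j^2\ge\tfrac34t_j^2 .
\end{align*}
Thus $|\beta_j|\le5$.

\emph{Minimizer and gap.}
Replace every block $x_{[j]}$ with $\hat a_ju_j$, where $\hat a_j$ is the projection of $a_j$ onto $[0,4N]$. This increases neither $W_j$ nor $(a_{j-1}-a_j)_+$. The $j$th term of \eqref{eq:F} is a nondecreasing function of $E_j$ and $(a_{j-1}-a_j)_+$. Hence $F$ has a minimizer of norm at most $4N^{3/2}$.

The point with blocks $4Nu_j$ shows that $\min F\le2N\cdot4N\rho_0=N/8$. If block $N$ is not aligned, we take $\theta=\frac12$ in \eqref{eq:F} and use \eqref{eq:wall} to get
\begin{align*}
F(x)\ge\tfrac12(3N-a_N+W_N)-\tfrac N8\ge\tfrac98N\ge\min F+N .
\end{align*}

\emph{Scaling.}
Let $\delta=B/(4N^{3/2})$ and $f_u(x)=(L\delta^2/18)F(x/\delta)$. This is a convex relay family with $\Lambda=5L\delta/18$ and minimizers of norm at most $B$. The error is at least $LB^2/(288N^2)$ when block $N$ is not aligned. The target $b_N=N^3/(16L^2B^2)$ satisfies $b_N\Lambda^2\le\rho^2/768$. By Lemma~\ref{lem:main},
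\begin{align*}
D_{b_N}<N\quad\Longrightarrow\quad\cE_\cvx\ge\frac{LB^2}{576N^2}.
\end{align*}
Take the smallest $N\ge1$ with $D_{b_N}<N$. It exists because $D_b\le|V|$. If $N=1$, letting $b\to\infty$ in \eqref{eq:Rc} gives $\cR_\cvx\le LB^2$. If $N\ge2$, then $b=b_{N-1}$ satisfies $b\ge N^3/(128L^2B^2)$ and $D_b+1\ge N$, so $\cR_\cvx\le13LB^2/N^2$. In both cases, $\cE_\cvx\ge\cR_\cvx/7500$.

\subsection{The Non-Convex Lower Bound}
We use the function $\bar F:\R^N\to\R$ of~\cite{carmon}. By~\cite[Lemma~2]{arjevani}, it has the following properties.
\begin{compactenum}[(a)]
\item $\bar F(0)-\inf\bar F\le12N$, the gradient is $152$-Lipschitz, and $\|\nabla\bar F\|_\infty\le23$.
\item If $|y_j|\le\frac12$ for all $j>k$, where $k\ge0$, then $\partial_j\bar F(y)=0$ for all $j>k+1$.
\item If $|y_N|\le\frac12$, then some $j$ satisfies $|y_j|\le1$ and $|\partial_j\bar F(y)|>1$.
\end{compactenum}
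We apply the soft projection of~\cite{carmon} to each block separately. Let $\rho=\rho_0=1/40$, and define
\begin{align*}
m_j=\sqrt{1+\|x_{[j]}\|^2/400},\qquad z_j=\frac{x_{[j]}}{m_j},\qquad y_j=\langle u_j,z_j\rangle,\qquad F(x)=\bar F(y)+\frac{400}6\sum_{j=1}^N(m_j-1).
\end{align*}
Then $\|z_j\|\le20$ and $F(0)-\inf F\le12N$. The Jacobian of $z_j$ is $(I-z_jz_j^\top/400)/m_j$. It has norm at most $1$ and is $(3/20)$-Lipschitz. The smoothness constant of $F$ is therefore at most $152+23\cdot\frac3{20}+\frac16\le156$. The gradient is
\begin{align*}
\nabla_{[j]}F=\frac{\partial_j\bar F(y)}{m_j}\,u_j+\mu_jz_j,\qquad\mu_j=\frac16-\frac{y_j\,\partial_j\bar F(y)}{400\,m_j}.
\end{align*}
A block that is not aligned has $|y_j|\le\frac12$. By (a) and (b), the relay property holds with $|\beta_j|\le23$.

Suppose that block $N$ is not aligned, and take $j$ from (c). Then $\frac1{10}\le\mu_j\le\frac14$. If $m_j\le2$, then $|\langle\nabla_{[j]}F,u_j\rangle|\ge\frac12-\frac14$. If $m_j>2$, then $\|z_j\|^2\ge300$, and the component of $\nabla_{[j]}F$ orthogonal to $u_j$ has norm at least $\sqrt{299}/10$. In both cases, $\|\nabla F(x)\|\ge\frac14$.

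Let $\delta^2=13\Delta/(LN)$ and $f_u(x)=(L\delta^2/156)F(x/\delta)$. Then $f_u(0)-\inf f_u\le\Delta$, and these functions form a relay family with $\Lambda^2=23^2L\Delta/(1872N)$. When block $N$ is not aligned, $\|\nabla f_u\|^2\ge L\Delta/(16\cdot1872N)$. For a small universal constant $c_1>0$, the target $b_N=c_1N/(L\Delta)$ satisfies $b_N\Lambda^2\le\rho^2/768$.

Take the smallest $N\ge1$ with $D_{b_N}<N$. Lemma~\ref{lem:main} gives $\cE_\nc\ge L\Delta/(32\cdot1872N)$. In \eqref{eq:Rn}, we let $b\to\infty$ if $N=1$ and take $b=b_{N-1}$ otherwise. This gives $\cR_\nc\le(1+2/c_1)L\Delta/N$. Hence $\cE_\nc\ge c\,\cR_\nc$, which completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Corollary~\ref{cor:persistent}}\label{app:persistent}
Let client $1$ be persistent, and fix an optimal plan. We show that \eqref{eq:peel} holds with $2$ in place of $h$. Let $A$ be down-closed with $\lambda(A)\ge m\ge2$, and put $S=V_{m-1}\cap A$. By Lemma~\ref{lem:basic}(c), $p(S)\ge b$.

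The set $V_{m-2}$ has positive precision, so it contains vertices with label $1$. Let $w$ be the earliest of them. For every committee $C\subseteq V_{m-1}$, the set $V_{m-2}\cap\past(C)$ has positive precision and hence contains a vertex with label $1$. Since $\past(C)$ is down-closed, it contains $w$. Thus $\{w\}\prec S$. The common past $A'$ of the committee of $w$ then satisfies $A'\prec S$ and $\lambda(A')\ge m-2$.

As in Appendix~\ref{app:compare}, we conclude that $K_b\ge\lfloor D_b/2\rfloor$, that is, $D_b\le2K_b+1$. Replacing $D_b$ with $K_b$ therefore changes \eqref{eq:Rc} and \eqref{eq:Rn} by a factor of at most $4$, and the lower bounds follow from Theorem~\ref{thm:main}. The non-convex upper bound is \eqref{eq:ubn}. For the convex upper bound, use $S_k$ as the only committee of level $k$ and ignore the remaining vertices. This is accelerated minibatch SGD, and the argument of Appendix~\ref{app:upper} gives \eqref{eq:ubc} with $D=K_b$.

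\end{document}
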